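# Memoryless Adaptive Design: The Information Cost of Remembering Only the Last Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Adaptive Design (DAD) chooses experiments with a network that sums encodings of past data and passes the sum to an emitter. In its location finding experiment the emitter is affine. We observe that this makes the policy memoryless, and ask how much expected information gain such policies must give up. With exact designs they give up nothing, at any horizon, even for non-exchangeable experiments. With designs on a $k$-dimensional grid of spacing $\varepsilon$, we determine the exponent of the long-run loss in regular models. The best policy with unlimited memory loses $\varepsilon^{2+o(1)}$ nats. The best memoryless policy loses $\varepsilon^{1+o(1)}$ when $k=1$, but only $\varepsilon^{2+o(1)}$ when $k\ge2$, however many parameters the model has. Access to the time index removes the penalty at $k=1$. Our construction learns the best design starting from its least significant digits. It also shows that an $N$-state machine can estimate two coin biases with squared error $N^{-1+o(1)}$, matching the optimal exponent for one coin.

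## 1 Introduction

Adaptive experiments are valuable because earlier observations can guide later designs. Foster et al. (2021) showed that this guidance can be learned in advance. Their method, DAD, maps a history $h_t=((\xi_s,y_s))_{s\le t}$ of designs and outcomes to the next design by

$$\xi_{t+1}=F\Big(\sum_{s\le t}E(\xi_s,y_s)\Big).\tag{1}$$

The encoder $E$ and emitter $F$ are trained to maximize the total expected information gain (EIG).

The sum appears to give the policy access to its whole past. In the location finding experiment, however, the emitter is one fully connected layer with no activation (Foster et al., 2021, Appendix D.1). Writing $F(R)=\xi_1+WR$ and subtracting consecutive designs gives

$$\xi_{t+1}=\xi_t+WE(\xi_t,y_t).\tag{2}$$

This policy knows only where it last measured and what it saw there. Yet it gains at least 10.9 nats, while a baseline that refits an approximate posterior after every measurement gains about 9.

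Rules of this kind are familiar as *staircases*: raise the dose after no response, lower it after a response. We ask how much information the best staircase gathers compared with the best policy. All data remain available for the final analysis. Only the rule that chooses designs is forgetful.

We first show that staircases lose nothing if designs are exact, because a design can carry the history in its insignificant digits. That argument uses a number of distinct designs exponential in the horizon, so the substantial question concerns designs of fixed resolution. There the answer depends on the dimension of the design space. For scalar designs, forgetting raises the loss to its square root. From dimension two onwards, it leaves the exponent unchanged.

## 2 Background

Designs lie in $\Xi=[0,1]^k$, outcomes lie in a Borel subset of a Euclidean space, and the parameter $\theta$ has prior $p(\theta)$. The total EIG $\mathcal I_T(\pi)$ of a policy $\pi$ is the mutual information between $\theta$ and $h_T$. We write $V_T=\sup_\pi\mathcal I_T(\pi)$.

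### 2.1 Regular models

Our results on long experiments concern outcomes drawn from a likelihood $p(y|\theta,\xi)$ that does not depend on the earlier history. Let $M(\theta,\xi)$ be its Fisher information matrix. For a probability measure $\nu$ on $\Xi$, put $M(\theta,\nu)=\int M(\theta,\xi)\,\nu(d\xi)$. Smooth means $C^\infty$.

**(A1) Smoothness.** The prior is supported in a compact box $\Theta\subset\mathbb R^d$, and $\sqrt p\in C^1(\mathbb R^d)$. The likelihood is positive and smooth in $(\theta,\xi)$ on a neighbourhood of $\Theta\times\Xi$. For every partial derivative $\partial$ and every $r$,
$$\int \sup p(y|\theta,\xi)\,\big(1+\sup|\partial\log p(y|\theta,\xi)|\big)^r\,dy<\infty,$$
with suprema over that neighbourhood.

**(A2) Identifiability.** There are events $\mathcal Y_1,\dots,\mathcal Y_D$ and interior designs $\bar z=(\bar z_1,\dots,\bar z_D)$ such that $P(\bar z,\cdot)$ is an injective immersion on $\Theta$, where
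$$P(z,\theta)=\big(\Pr(y\in\mathcal Y_a\mid\theta,z_a)\big)_{a\le D}\in(0,1)^D.$$

**(A3) Smooth optimal designs.** For $\theta\in\Theta$, the determinant of $M(\theta,\nu)$ is maximized by a measure with weights $w_j(\theta)>0$ at interior points $x_j(\theta)$, $j\le n$. These functions are smooth near $\Theta$.

Write $M_*(\theta)$ for the optimal matrix, which is positive definite by (A2). By the equivalence theorem of Kiefer and Wolfowitz (1960),

$$\psi(\theta,\xi):=d-\operatorname{tr}\big(M_*(\theta)^{-1}M(\theta,\xi)\big)\ge0,$$

with equality at each $x_j(\theta)$.

The lower bounds use two more conditions. The first says that the optimum is nondegenerate and that adaptation is needed to find it.

**(A4)** On some open ball $U$ where the prior is positive, $x_1$ is not constant, the matrices $M(\theta,x_j(\theta))$ are linearly independent, and $\psi(\theta,\xi)\ge c\min_j|\xi-x_j(\theta)|^2$ for some $c>0$.

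**(A5)** The first and second $\theta$-derivatives of $\log p(y|\theta,\xi)$ are bounded. For finitely many outcomes this follows from (A1).

## 3 Pooling with an Affine Emitter

A *staircase* has a fixed first design and satisfies $\xi_{t+1}=\Phi(\xi_t,y_t)$. A *clocked staircase* satisfies $\xi_{t+1}=\Phi_t(\xi_t,y_t)$.

**Proposition 1.** *On the histories that they generate, the policies (1) with affine emitter are exactly the staircases. If the encoder also receives the time index, they are exactly the clocked staircases.*

One direction is (2). For the other, take $E(\xi,y)=\Phi(\xi,y)-\xi$ and $F(R)=\xi_1+R$.

**Theorem 2 (Universality).** *Suppose only that the law of $y_t$ given $(\theta,y_{1:t-1},\xi_{1:t})$ is continuous in $\xi_{1:t}$ in total variation. For every $T$, the supremum of $\mathcal I_T$ over networks (1) with a ReLU encoder and an affine emitter equals $V_T$. The same holds for ReLU encoders and emitters with a one-dimensional pooled sum.*

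All remaining proofs are in Appendix A. Foster et al. justify pooling by a permutation invariance that relies on conditional independence. Theorem 2 shows that pooling loses no expressive power even without it. A policy generates its own inputs, so it can use its designs to record their order.

## 4 The Cost of Forgetting

Now restrict designs to the grid $\Xi\cap\varepsilon\mathbb Z^k$. For a class $\mathcal C$ of policies, define its long-run loss

$$\Delta(\mathcal C)=\limsup_{T\to\infty}\Big(V_T-\sup_{\pi\in\mathcal C}\mathcal I_T(\pi)\Big).$$

The benchmark $V_T$ still has exact designs and unlimited memory. Let $\Delta_{\rm all}(\varepsilon)\le\Delta_{\rm clock}(\varepsilon)\le\Delta_{\rm stair}(\varepsilon)$ be the losses of all policies, clocked staircases and staircases on the grid.

**Theorem 3 (Upper bounds).** *Assume (A1)–(A3). For each $\eta>0$ there is a constant $C$ such that, for all small $\varepsilon$,*

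$$\Delta_{\rm stair}(\varepsilon)\le C\varepsilon^{\min(k,2)-\eta},\qquad\Delta_{\rm clock}(\varepsilon)\le C\varepsilon^{2-\eta}.$$

*Each bound is achieved by a single deterministic policy that does not depend on $T$.*

An *$N$-state policy* starts in a fixed state, chooses its design as a function of its state, and updates its state from the outcome by a time-invariant, possibly randomized, rule.

**Theorem 4 (Lower bounds).** *Assume (A1)–(A4). Then $\Delta_{\rm all}(\varepsilon)\ge c\varepsilon^2$ for some $c>0$. If (A5) also holds, the class of $N$-state policies has loss at least $c/N$. In particular, $\Delta_{\rm stair}(\varepsilon)\ge c\varepsilon$ when $k=1$.*

Under (A1)–(A5), these theorems determine every exponent:

| Policies on the grid | Loss for $k=1$ | Loss for $k\ge2$ |
|---|---|---|
| Unlimited memory | $\varepsilon^{2+o(1)}$ | $\varepsilon^{2+o(1)}$ |
| Clocked staircase | $\varepsilon^{2+o(1)}$ | $\varepsilon^{2+o(1)}$ |
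| Staircase | $\varepsilon^{1+o(1)}$ | $\varepsilon^{2+o(1)}$ |

The number of parameters $d$ does not appear. Our policies never store an estimate of the whole parameter vector.

### 4.1 Learning the last digits first

A staircase has one memory state per design. To place a design with accuracy $\delta$ close to $\varepsilon$, it needs nearly all its states just to name the answer. It also needs working memory, since estimating a probability to accuracy $r$ takes about $r^{-2}$ states (Leighton and Rivest, 1986). Ordinary refinement makes its most precise measurement last, when memory is already full.

We reverse the order. The policy first estimates each coordinate of the target to accuracy $\delta$, keeps only the last digit, and discards the rest. It then makes coarser estimates, each of which supplies one more leading digit. When working at accuracy $r$, it stores the target only modulo $r$. The number of states in use is therefore about

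$$(r/\delta)^k\,r^{-2}\le\delta^{-\max(k,2)},\qquad\delta\le r\le1.\tag{3}$$

For $k\ge2$, computing the answer needs essentially no more states than naming it. With a clock, $r^{-2}$ improves to $r^{-1}$, and the same is true for $k=1$.

### 4.2 Finite-memory estimation

The construction also applies when there are no designs to choose.

**Corollary 5.** *Let $k\ge2$ coins have unknown biases in a closed box in $(0,1)^k$ with nonempty interior, and toss each coin once per step. Among time-invariant machines with $N$ states, each labelled by an estimate, the least worst-case long-run mean squared error is $N^{-2/k+o(1)}$.*

Running $k$ optimal one-coin machines side by side gives only $N^{-1/k}$.

## 5 Related Work

Later design networks use attention or recurrence (Ivanova et al., 2021), and Kerrigan et al. (2026) report large empirical gains from time embeddings. Theorems 3 and 4 give a setting in which the time index provably helps. For approximating arbitrary continuous set functions, the pooled dimension must be at least the set size (Wagstaff et al., 2022). Theorem 2 escapes this because the policy chooses its inputs. The idea of storing memory in actions or queries appears in Peshkin et al. (1999) and Doerr and Winzen (2014).

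Staircases go back to Dixon and Mood (1948). The link between information gain and Fisher information is developed by Clarke and Barron (1990), and for adaptive designs with unlimited memory by Paninski (2005) and Kujala (2016). Lemmas 6 and 7 are standard arguments of this kind, the first following Efroimovich (1979).

The closest results concern finite-memory inference, surveyed by Berg et al. (2024). Leighton and Rivest (1986) proved that the optimal squared error for one coin has order $1/N$, and Berg et al. (2021) attained it deterministically. We use the urn of Samaniego (1973) and Leighton and Rivest as a subroutine. Our $1/N$ bound adapts the latter's spanning tree argument to controlled experiments. The value of a clock was shown by Cover (1969).

Our simulated coins use the method of von Neumann (1951), and are approximate relatives of the finite-state constructions of Mossel and Peres (2005). Recovering digits from the least significant end recalls phase estimation (Kitaev, 1995). To our knowledge, the memory saving (3) and the resulting threshold at dimension two are new.

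## 6 Examples

### 6.1 Death process

Consider $k$ independent copies of the death process studied by Foster et al., with outcomes $\mathrm{Binomial}(n_0,1-e^{-\theta_i\xi_i})$. Take a prior as in (A1) on a box of positive rates. The information matrix is diagonal, with entries $n_0\xi_i^2/(e^{\theta_i\xi_i}-1)$.

The logarithm of $x^2/(e^x-1)$ has second derivative at most $-1/x^2$, and is maximized at $x_*\approx1.594$. The optimal design is therefore the single point $(x_*/\theta_i)_i$, and it is nondegenerate. Take a cube of positive times containing these points in its interior, and rescale it to $\Xi$. The events that a given copy has no infections verify (A2). All five assumptions hold, so the whole table applies for every $k$.

### 6.2 Location finding

For one source in the plane, $M(\theta,\xi)$ is a multiple of the projection onto $\xi-\theta$. Its trace depends only on $|\xi-\theta|$, and is largest at some radius $r_*$. By the arithmetic–geometric mean inequality, equal weights at $\theta+r_*e_1$ and $\theta+r_*e_2$ are optimal. Threshold events at three non-collinear designs verify (A2).

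With a prior as in (A1) and a large enough design square, Theorem 3 gives a staircase with loss at most $\varepsilon^{2-o(1)}$. Rotational symmetry violates (A4), so we claim no matching lower bound here.

## 7 Discussion

The success of a memoryless network in location finding is consistent with these results. An affine emitter restricts where a policy can keep its memory, but the design itself can hold enough. In the regular setting, only scalar designs without a clock suffer a worse exponent.

**Limitations and Future Work.** Our theorems concern which policies exist, and do not show that gradient training finds them. The grid results take $T\to\infty$ before $\varepsilon\to0$, and leave the factors $\varepsilon^{o(1)}$ undetermined. We have not verified (A3) for two sources, and the scalar lower bound does not cover Gaussian outcomes. The joint dependence on horizon and resolution remains open.

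## Appendix A: Proofs

### A.1 Universality (Theorem 2)

Randomization cannot increase $V_T$, as one sees by conditioning on the random seed. So fix a deterministic policy $\pi$ and let $\tau>0$. Its designs are functions of earlier outcomes, so $\mathcal I_T(\pi)$ is the mutual information between $\theta$ and $y_{1:T}$.

Apply martingale convergence along refining finite partitions that generate the Borel sets. This gives a partition $C_1,\dots,C_m$ of the outcome space and designs $\xi_v$, indexed by words of length less than $T$, with the following property. With probability at least $1-\tau$ under $\pi$, every $\xi_{t+1}$ is within $\tau$ of $\xi_{v_t}$, where $v_t$ lists the cells containing $y_1,\dots,y_t$.

Move the $\xi_v$ by less than $\tau$ to make them distinct. Choose compact sets $C_a'\subset C_a$ whose union contains all $T$ outcomes with probability at least $1-\tau$.

The sets $\{\xi_v\}\times C_a'$ are compact and disjoint. Interpolation on a fine triangulation gives a continuous map $\Phi$ into $\Xi$, with finitely many affine pieces, that equals $\xi_{va}$ on $\{\xi_v\}\times C_a'$ whenever $|v|<T-1$. Every such map is a ReLU network (Arora et al., 2018). Let $\pi_\tau$ be the resulting staircase, started at $\xi_\varnothing$.

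When fed the outcomes of $\pi$, this staircase reproduces its designs to within $2\tau$ with probability at least $1-2\tau$. The total variation distance between the two laws of $(\theta,y_{1:T})$ is at most the sum, over $t$, of the $\pi$-expected distances between their conditional laws of $y_t$. By continuity and bounded convergence, it tends to zero with $\tau$. Mutual information is lower semicontinuous, so $\liminf_{\tau\to0}\mathcal I_T(\pi_\tau)\ge\mathcal I_T(\pi)$.

For a one-dimensional sum, give the words distinct integer labels $R_v$ with $R_\varnothing=0$. Interpolate $E=R_{va}-R_v$ on $\{\xi_v\}\times C_a'$ and $F(R_v)=\xi_v$, and argue in the same way. ∎

### A.2 Two lemmas on the total EIG

Assume (A1) and (A2). Write $\mathrm H$ for differential entropy, and put

$$a_T=\mathrm H[p(\theta)]+\frac d2\log\frac T{2\pi e},\qquad\bar\nu_\theta=\frac1T\sum_{t\le T}\Pr(\xi_t\in\cdot\mid\theta).$$

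Let $S_T(\theta)=\sum_{t\le T}\nabla_\theta\log p(y_t|\theta,\xi_t)$. Given $\theta$, this is a martingale with covariance $TM(\theta,\bar\nu_\theta)$.

**Lemma 6.** *Let $Q(\theta)$ be continuous and positive definite on $\Theta$. Uniformly over all policies,*

$$\mathcal I_T(\pi)\le a_T+\tfrac12\mathbb E\big[\operatorname{tr}(Q\,M(\theta,\bar\nu_\theta))-\log\det Q-d\big]+o(1).$$

*Proof.* Extend $Q$ by projection onto $\Theta$. Let $X=\theta+\tau\zeta$, where $\zeta$ is independent and its density has a smooth, compactly supported square root.

The matrix form of the inequality of Stam (1959) states that a density $f$ with finite Fisher matrix $J_f$ satisfies $\mathrm H[f]\ge\frac d2\log(2\pi e)-\frac12\log\det J_f$. Apply this to the posterior given $(h_T,X)$, together with

$$\log\det(J_f/T)\le\operatorname{tr}(Q(X)J_f/T)-\log\det Q(X)-d.$$

The posterior score is $\nabla\log p(\theta|X)+S_T(\theta)$. The first term is square integrable, and the second has mean zero given $(\theta,X)$. Hence

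$$\mathbb E\operatorname{tr}(Q(X)J_f/T)=\mathbb E\operatorname{tr}(Q(X)M(\theta,\bar\nu_\theta))+O_\tau(1/T).$$

Conditioning on $X$ can only reduce the expected posterior entropy. Since $M$ is bounded and $Q$ is uniformly continuous, letting $T\to\infty$ and then $\tau\to0$ proves the claim. ∎

By (A2) and compactness, $(z,\theta)\mapsto(z,P(z,\theta))$ is an embedding near $\{\bar z\}\times\Theta$. Fix closed balls $Z_a\subset\Xi$ around $\bar z_a$ such that it is an embedding near $Z_1\times\dots\times Z_D\times\Theta$.

**Lemma 7.** *Suppose a finite-state policy has an irreducible state chain and uses a design $z_a$ in each $Z_a$. Let $\nu_\theta$ be the stationary law of its design. Then*

$$\mathcal I_T(\pi)\ge a_T+\tfrac12\mathbb E\log\det M(\theta,\nu_\theta)-o(1).$$

*Proof.* In this proof, $O(\cdot)$ bounds hold in every $L^r$, $r<\infty$, uniformly in $\theta$. The set of possible transitions does not depend on $\theta$. The Poisson equation and Burkholder's inequality therefore show that time averages of functions of the state and outcome, with uniformly bounded moments, are within $O(T^{-1/2})$ of their stationary means.

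Choose $\tilde\theta\in\Theta$ to minimize, over $\vartheta$,

$$\max_a\Big|\frac1T\sum_t\mathbf 1\{\xi_t=z_a\}\big(\mathbf 1\{y_t\in\mathcal Y_a\}-P_a(z,\vartheta)\big)\Big|.$$

Uniformly in $\vartheta$, the $a$th average is $\nu_\theta(z_a)(P_a(z,\theta)-P_a(z,\vartheta))+O(T^{-1/2})$. The masses $\nu_\theta(z_a)$ are bounded below and $P(z,\cdot)$ has a Lipschitz inverse. Thus $\tilde\theta-\theta=O(T^{-1/2})$.

The matrix $M_\theta=M(\theta,\nu_\theta)$ is smooth and positive definite. Put $\hat\theta=\tilde\theta+M_{\tilde\theta}^{-1}S_T(\tilde\theta)/T$. Taylor's theorem gives

$$S_T(\tilde\theta)/T=S_T(\theta)/T-M_\theta(\tilde\theta-\theta)+O(1/T).$$

So $\hat\theta-\theta=M_\theta^{-1}S_T(\theta)/T+O(1/T)$, and $T\,\mathbb E(\hat\theta-\theta)^\top M_{\tilde\theta}(\hat\theta-\theta)\to d$. Bounding the posterior entropy by its cross-entropy with $\mathcal N(\hat\theta,(TM_{\tilde\theta})^{-1})$ finishes the proof. ∎

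Under (A3), define $v_T=a_T+\frac12\mathbb E\log\det M_*$. Taking $Q=M_*^{-1}$ in Lemma 6 gives

$$\mathcal I_T(\pi)\le v_T-\tfrac12\mathbb E\int\psi\,d\bar\nu_\theta+o(1),\qquad\text{and hence }V_T\le v_T+o(1).\tag{4}$$

### A.3 Upper bounds (Theorem 3)

Let $q=\max(k,2)$ for staircases and $q=k$ for clocked staircases. Fix an integer $J\ge2$. Constants may depend on $J$ and the model, and all estimates are uniform in $\theta$. Let $B$ be the largest integer for which $\delta=B^{-J}$ satisfies

$$\varepsilon\le\delta^{q/k}B^{-(D+k+6)}.$$

We construct a policy with loss $O(\delta^2)$. Since $\delta\asymp\varepsilon^{J/(Jq/k+D+k+6)}$, taking $J$ large proves the theorem.

**Allocating the grid.** Divide the grid into cubes with $B^{D+3}$ points per side, discarding incomplete ones. Each cube has side length at most $\delta^{q/k}B^{-(k+3)}$, and so has diameter $O(\delta/B^2)$.

For each $x\in\delta\mathbb Z^k\cap[0,1)^k$, reserve a *resting cube* inside $x+[0,\delta)^k$. This uses $\delta^{-k}\le\delta^{-q}$ cubes. Each $Z_a$ contains at least $c\delta^{-q}B^{k+3}$ cubes. For large $B$, we can therefore give each of $O(\delta^{-q}B^{k+2})$ *control states* its own $D$ cubes, one in each $Z_a$.

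A *coin* is a deterministic procedure that makes a fixed number of experiments and returns heads or tails. To implement it as part of a staircase, give each internal state its own grid point, in the cube where its next experiment takes place. Its last experiment sends the staircase to one of two prescribed points, according to the verdict.

**Lemma 8 (Coins).**

*(i) For a constant $g\in[0,1]$, any cube holds a coin with $O(B^2)$ states and duration $2B$ whose heads probability is $(1+O(\delta/B))g+O(e^{-cB})$. For $g=0$ or $1$ it is exact.*

*(ii) Let $g$ be a fixed smooth function from a neighbourhood of $\Theta$ to $(0,1)$. The cubes of any control state hold a coin with $O(B^{D+2})$ states and duration $(D+2)B$ whose heads probability is $g(\theta)+O(\delta/B)$.*

*Proof.* The coins read only bits $\mathbf 1\{y\in\mathcal Y_a\}$, whose probabilities are smooth and bounded away from $0$ and $1$. Replacing every design by a fixed point of its cube changes the probability of a run of length $O(B)$ by a factor $1+O(\delta/B)$. We may therefore analyse the coins after this replacement.

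(i) Read $B$ pairs of bits using $\mathcal Y_1$. Discard equal pairs, and interpret $01$ and $10$ as the two values of a fair binary digit. Compare these digits with the expansion of $g$. Return heads if, at the first disagreement, the random digit is the smaller one.

Each pair settles the comparison with probability at least $c$, so the error is at most $e^{-cB}$. The state records the time, one pending bit, and either the number of matched digits or the verdict. For $g=0$ or $1$, return the required verdict regardless of the bits.

(ii) Let $z_a$ be the fixed point of the $a$th cube. By the embedding property and a partition of unity, $g(\theta)=G(z,P(z,\theta))$ for a jointly smooth $G$. We may take $G$ to be defined for all probability vectors in $[0,1]^D$, with values in a compact subinterval of $(0,1)$. We suppress $z$.

Make $B$ experiments in each cube, and record the frequencies $\hat P$ of the events $\mathcal Y_a$. Their central moments are polynomials in $P$ and $1/B$, and $\mathbb E|\hat P-P|^{2J+2}=O(B^{-J-1})$. For any smooth $f$, Taylor's theorem gives

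$$\mathbb Ef(\hat P)=f(P)+\sum_{i=1}^JB^{-i}\mathcal D_if(P)+O(B^{-J-1}),$$

where the $\mathcal D_i$ are differential operators with polynomial coefficients. Define

$$G_0=G,\qquad G_j=-\sum_{i=1}^j\mathcal D_iG_{j-i},\qquad\tilde G=\sum_{j=0}^JB^{-j}G_j.$$

Then $\mathbb E\tilde G(\hat P)=g(\theta)+O(\delta/B)$, and $\tilde G$ has values in $[0,1]$ for large $B$. Finish with the coin of (i) for the constant $\tilde G(\hat P)$, keeping $\hat P$ in the state. There are $(B+1)^D$ possible values of $\hat P$. ∎

We now describe a machine that flips one coin in each control state and moves according to the verdict. By the allocation above, any such machine with $O(\delta^{-q}B^{k+2})$ control states is a staircase on the grid.

**The urn.** Put $r_l=B^{l-J}$, so that $r_0=\delta$ and $r_J=1$. To estimate $g=g(\theta)$ at level $l<J$, let $m=Br_l^{-2}$ and keep a number $u\in\{0,1/m,\dots,1\}$, initially $0$. In each round:

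- flip a $g$-coin $X$ and a constant $u$-coin $X'$;
- replace $u$ by $u+(X-X')/m$;
- stop if a constant $\delta^5$-coin shows heads.

We claim that the final value satisfies

$$|u-g|\le r_l/4\quad\text{with probability }1-O(\delta^2).\tag{5}$$

Consider the urn continued indefinitely. By Lemma 8,

$$u_{t+1}-g=(1-1/m)(u_t-g)+O\big(\delta/(Bm)\big)+\zeta_{t+1},$$

where the $\zeta_t$ are martingale differences bounded by $2/m$. Unroll this recursion. For $t\ge\delta^{-3}\ge Bm$, the initial value and the bias contribute at most $e^{-B}+O(\delta/B)\le r_l/8$. The squared bounds on the weighted martingale differences sum to at most $4/m$. By Azuma's inequality, their sum exceeds $r_l/8$ in absolute value with probability at most $2e^{-B/512}$.

The urn stops between rounds $\delta^{-3}$ and $\delta^{-6}$ with probability $1-O(\delta^2)$. A union bound over these rounds proves (5), since $1/\delta$ is a fixed power of $B$.

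**The policy.** Repeat the following cycle.

1. **Choose a support point.** Select $j$ with probability $w_j(\theta)+O(\delta)$. To do so, flip $n-1$ coins with biases $w_i/(w_i+\dots+w_n)$ and take the index of the first head, or $n$ if there is none.
2. **Find its digits.** For each coordinate of $x_j(\theta)$, initially store the residue class $0$ modulo $r_0$. For $l=0,\dots,J-1$, treat the coordinates in turn. Run the level-$l$ urn for that coordinate. Find the member of the stored class modulo $r_l$ nearest to $u$, breaking ties downwards. Store its class modulo $r_{l+1}$, and forget $u$.
3. **Rest.** The final classes specify $\hat x\in\delta\mathbb Z^k\cap[0,1)^k$. Move to its resting cube, and flip a constant $\delta^7$-coin there until it shows heads.

At level $l$, the residues take at most $B^{(l+1)k}$ values and the urn takes $O(B^{1+2(J-l)})$ values. All other bookkeeping takes $O(1)$ values. Since $lk+2(J-l)\le Jq$, there are $O(B^{k+1}\delta^{-q})$ control states, which fits the allocation.

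Suppose (5) holds for all $kJ$ urns, which has probability $1-O(\delta^2)$. For a coordinate $g$, level $0$ selects some $\hat g\in\delta\mathbb Z$ with $|\hat g-g|<\delta$. At each later level,

$$|u-\hat g|\le r_l/4+\delta<r_l/2,$$

so the nearest member of the stored class is again $\hat g$. As $x_j$ is interior, $\hat g\in(0,1)$ for small $\delta$. Therefore $\|\hat x-x_j(\theta)\|_\infty<\delta$.

**The loss.** Given $\theta$, the cycles are independent and identically distributed. Steps 1 and 2 have expected duration $O(B\delta^{-5})$. Step 3 has expected duration $2B\delta^{-7}(1+O(\delta))$, whichever resting cube is used.

By the renewal–reward theorem, $\nu_\theta$ is the sum of a measure of mass $O(\delta^2)$ and, for each $j$, a measure of mass $w_j(\theta)+O(\delta)$ within $O(\delta)$ of $x_j(\theta)$. The smooth nonnegative function $\psi$ vanishes at these interior points, and so does its gradient in $\xi$. Thus

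$$\int\psi\,d\nu_\theta=O(\delta^2),\qquad M(\theta,\nu_\theta)=M_*+O(\delta).$$

Expanding the log determinant gives

$$\log\det M_*-\log\det M(\theta,\nu_\theta)=\int\psi\,d\nu_\theta+O(\delta^2)=O(\delta^2).$$

The chain on reachable points is irreducible, because every cycle ends, and it visits every $Z_a$. Lemma 7 and (4) give loss $O(\delta^2)$.

**With a clock.** Replace the urn by exactly $m=Br_l^{-2}$ flips of the $g$-coin, and let $u$ be the frequency of heads. Azuma's inequality again gives (5). The clock counts the flips. The state keeps the number of heads only modulo $mr_{l+1}=B^{2+J-l}$.

This determines $u$ modulo $r_{l+1}$. That is enough for Step 2, because its nearest-point operation commutes with shifts by $r_{l+1}$. The number of control states is now

$$O\big(\max_l B^{(l+1)k+2+J-l}\big)=O(B^{k+2}\delta^{-k}).$$

Let Step 3 last exactly $B\delta^{-7}$ experiments. All durations are then fixed. The design and the time modulo the cycle length form a finite irreducible chain on their reachable values, so the loss calculation and Lemma 7 apply unchanged. ∎

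Letting $\delta\to0$ in this construction and using (4) also gives $V_T=v_T+o(1)$.

### A.4 Lower bounds (Theorem 4)

Suppose that, for arbitrarily large $T$, some policy in the class has $\mathcal I_T\ge v_T-\Delta$, where $\Delta>0$. We bound $\Delta$ from below, and may assume it is smaller than any fixed constant.

Shrink $U$ so that the prior is bounded below, the $x_j$ are uniformly separated, and some coordinate of $x_1$ has derivative at least $c$ along a fixed unit vector $e$. Let $U'$ be the concentric ball of half the radius.

**The designs must follow $x_1$.** For large $T$, (4) gives

$$\mathbb E\int\psi\,d\bar\nu_\theta\le3\Delta.\tag{6}$$

By linear independence, there is a continuous symmetric matrix $A(\theta)$ on $U$ with $\operatorname{tr}(A\,M(\theta,x_j))=\mathbf 1\{j=1\}$. Fix a nonzero continuous function $\chi$, with $0\le\chi\le1$, supported in $U'$. Apply Lemma 6 with $Q=M_*^{-1}+\sqrt\Delta\,\chi A$. Since $\psi\ge0$ and

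$$\log\det Q=-\log\det M_*+\sqrt\Delta\,\chi w_1+O(\Delta),$$

we obtain

$$\mathbb E\Big[\chi\int\operatorname{tr}(A\,M(\theta,\xi))\,\bar\nu_\theta(d\xi)\Big]\ge\mathbb E[\chi w_1]-O(\sqrt\Delta).$$

Let $\mathcal B_\theta$ be the ball of radius $L\sqrt\Delta$ around $x_1(\theta)$. Comparing $\xi$ with its nearest support point and using (A4) gives, for $\theta\in U'$,

$$\operatorname{tr}(A\,M(\theta,\xi))\le\mathbf 1\{\xi\in\mathcal B_\theta\}+C\sqrt\psi+\frac{C\psi}{L^2\Delta}.$$

Fix $L$ large. By (6), for small $\Delta$,

$$\int_{U'}\bar\nu_\theta(\mathcal B_\theta)\,d\theta\ge c_1>0.\tag{7}$$

**The grid bound.** Along each line in direction $e$, one coordinate of $x_1$ increases at rate at least $c$, and it passes $O(1/\varepsilon)$ grid values. So $\mathcal B_\theta$ meets the grid only for a set of $\theta\in U'$ of measure $O(\sqrt\Delta/\varepsilon)$. By (7), $\Delta\ge c\varepsilon^2$.

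**The state bound.** Put $\ell=L'\sqrt\Delta$ and $\theta'=\theta+\ell e$. For large $L'$ and then small $\Delta$, the ball $\mathcal B_\theta$ is at distance at least $c\ell$ from every $x_j(\theta')$. By (A4) and (6),

$$\int_{U'}\bar\nu_{\theta'}(\mathcal B_\theta)\,d\theta\le C/L'^2.\tag{8}$$

Modify the $N$-state policy so that it restarts with probability $R/T$ at each step, and discard unreachable states. The new chain is irreducible. Its stationary law $\mu_\theta$ is the average of the original state laws with weights $(R/T)(1-R/T)^{t-1}$, $t\ge1$. Identify a set $S$ of designs with the states that use them. For large $T$,

$$\tfrac12Re^{-R}\,\bar\nu_\theta(S)\le\mu_\theta(S)\le R\,\bar\nu_\theta(S)+e^{-R}.$$

By (7) and (8), choosing first $R$ and then $L'$ large gives

$$\int_{U'}\|\mu_\theta-\mu_{\theta'}\|_{\rm TV}\,d\theta\ge\tfrac12Re^{-R}c_1-|U'|e^{-R}-\frac{CR}{L'^2}\ge c_2>0.\tag{9}$$

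We finish by bounding how fast $\mu_\theta$ can move. The Markov chain tree theorem (see Leighton and Rivest, 1986) states that $\mu_\theta(i)=W_i/W$, where $W=\sum_iW_i$. Here $W_i$ is the sum, over spanning trees directed towards $i$, of the product of the transition probabilities on their edges.

Let primes now denote derivatives along $e$. For a nonnegative mixture of positive functions, the first log-derivative is a weighted mean of their first log-derivatives. The second is a weighted mean of their second log-derivatives plus a variance. Each nonzero transition probability is a mixture of likelihoods, and each tree has fewer than $N$ edges. So (A5) gives

$$|(\log W)'|\le CN,\qquad(\log W_i)''\ge-CN.$$

Let $I(\theta)=\operatorname{Var}_{i\sim\mu_\theta}[(\log W_i)']$, which is the Fisher information of $\mu_\theta$ along $e$. Then

$$I=(\log W)''-\sum_i\mu_\theta(i)(\log W_i)''\le(\log W)''+CN.$$

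Integrating along chords of $U$ yields $\int_UI\le CN$. Also, $\|\mu_\theta-\mu_{\theta+\ell e}\|_{\rm TV}\le\int_0^\ell\sqrt{I(\theta+se)}\,ds$. By (9) and Cauchy–Schwarz, $c_2\le C\ell\sqrt N$, so $\Delta\ge c/N$.

A staircase on a scalar grid has at most $1+1/\varepsilon$ states, which gives the last assertion. ∎

### A.5 Finite-memory estimation (Corollary 5)

Regard the coin tosses as a model whose likelihood does not depend on the design, and run Steps 2 and 3 with $x_1(\theta)=\theta$. Those steps use only the smoothness and interiority of the target. Take the grid points in use as machine states. There are $O(\delta^{-k}B^{k+D+3})$ of them.

Label the states in the resting cube of $\hat x$ by $\hat x$, and all other states by $0$. Apart from a fraction $O(\delta^2)$ of the time, the label is within $O(\delta)$ of $\theta$. The long-run mean squared error is thus $O(\delta^2)$, uniformly in $\theta$. Taking $J$ large gives $N^{-2/k+o(1)}$.

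Conversely, some point of the box is at distance at least $cN^{-1/k}$ from all $N$ labels. ∎
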